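\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{The Sample Complexity of Robust Design:\\ One Standard Deviation Costs $\eps^{-4}$, Many Cost $\eps^{-5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust design minimizes the mean of a simulated response plus a multiple of its standard deviation. We determine, up to logarithmic factors, how many simulations are needed to find an $\eps$-stationary point when the response is smooth and nonconvex, the noise is bounded, and the variance may vanish. The answer is $\eps^{-4}$, the order required to estimate the standard deviation accurately at a single point. It is attained by a self-calibrated method that does not check its estimate of the standard deviation while it runs, and afterwards selects an iterate by bisection. For an objective that averages many standard deviations, we prove that the optimal order is $\eps^{-5}$. Both upper bounds are independent of the dimension and use a fresh sample in every simulation. Both lower bounds hold even for methods that choose and reuse their samples.
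\end{abstract}

\section{Introduction}

Design under uncertainty is often posed as
\begin{equation}\label{eq:rd}
\min_{x\in\Omega}\ \E[s(x,\xi)]+\lambda\sqrt{\mathbb V[s(x,\xi)]},
\end{equation}
where $\lambda>0$ and each value of $s$ requires a simulation \cite{NW}. Lou, Sun and Nocedal \cite{LSN} use an acoustic horn problem of this form to develop guidelines for noise-tolerant optimization. They concentrate on the \emph{sample inconsistent} regime, in which samples are never reused. They prove convergence to a neighborhood determined by the noise, and they find experimentally that a self-calibrated line search works well with very small batches. Their study leaves a basic question open: how many simulations does it take to solve \eqref{eq:rd} to a given accuracy?

For the mean alone, the stochastic gradient method finds an $\eps$-stationary point with $O(\eps^{-4})$ samples, and reusing samples lowers this to $O(\eps^{-3})$ \cite{Arj,DD,Spider}. The standard deviation introduces three difficulties.
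\begin{enumerate}
\item The sample standard deviation and its gradient are biased.\footnote{The gradient is described as unbiased in \cite[Appendix A]{LSN}. However, for $s=x\xi$ with $\xi$ a random sign and a batch of two, the sample standard deviation has mean $|x|/\sqrt2$.}
\item The objective loses smoothness as the variance approaches zero, and small variance is what robust design seeks.
\item A scenario with probability of order $\eps^4$ can displace all approximately stationary points. Guarding against this at each of $\eps^{-2}$ iterations costs $\eps^{-6}$ samples.
\end{enumerate}

Earlier work addresses these difficulties in part. Methods for smooth nested expectations attain $O(\eps^{-4})$ \cite{GRW}, but apply to \eqref{eq:rd} only if the variance is bounded away from zero. The identity $\sigma=\inf_{\nu>0}(\sigma^2/2\nu+\nu/2)$ leads to unbiased gradients, but their variance depends on the kurtosis of $s$, which can be arbitrarily large even when $s$ is bounded. Convex problems of related form are studied in \cite{JLZ,Levy}. The closest nonconvex results concern a nonsmooth convex function of a finite-dimensional expectation. There, prox-linear methods use $O(\eps^{-6})$ samples with independent batches and $O(\eps^{-5})$ with sample reuse \cite{TPN,ZX}. For the mean--semideviation risk, \cite{ZGR} obtains $O(\eps^{-6})$ in our normalization. To our knowledge, the optimal order for \eqref{eq:rd} has not been determined.

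\subsection{Contributions of the Paper}
We study objectives containing $m$ standard deviations, which arise when a design must perform well under $m$ operating conditions. Our bounds on the number of simulations are as follows, where a tilde hides logarithmic factors.
\begin{center}
\begin{tabular}{lll}
\hline
 & Sufficient, with fresh samples & Necessary, even with chosen samples\\
\hline
$m=1$ & $\tilde O(\eps^{-4})$, Theorem~\ref{thm:one} & $\Omega(\eps^{-4})$, Theorem~\ref{thm:lowone}\\
$m$ fixed & $\tilde O(\eps^{-5})$, Theorem~\ref{thm:many} & $\Omega(\eps^{-5m/(m+15)})$, Theorem~\ref{thm:lowmany}\\
$m\ge\log(1/\eps)$ & $\tilde O(\eps^{-5})$, Theorem~\ref{thm:many} & $\tilde\Omega(\eps^{-5})$, Theorem~\ref{thm:lowmany}\\
\hline
\end{tabular}
\end{center}
The method for $m=1$ needs its estimate of the standard deviation to be correct at only one iteration. Its calibration rule forces such an iteration to occur at an approximately stationary point, and logarithmically many accurate measurements then find one. The last lower bound shows that no comparable saving is possible with many standard deviations. Its proof also shows that the $\eps^{-5}$ rate of stochastic prox-linear methods is optimal up to logarithms (Remark~\ref{rem:comp}).

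Several ingredients have precedents. Adjusting a noise parameter according to the success of recent steps is suggested by \cite{LSN}, although our rule is different. Updating an inner quantity by its linearization appears in \cite{Rus}, and restarted recursive estimators in \cite{Spider}. Bisection is used to find stationary points on the line in \cite{CBS} and a self-consistent steplength in \cite{CH}. Our last lower bound borrows from \cite{Arj,CDHS} the idea of many hidden stages, each revealed only by a rare event.

\subsection{Organization of the Paper}
Section~\ref{sec:problem} states the problem and the measure of stationarity. Section~\ref{sec:method} describes the self-calibrated method, which is analyzed in Section~\ref{sec:conv}. Section~\ref{sec:many} treats several standard deviations, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:final} discusses what remains open. Two technical proofs are given in the appendix.

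\section{Robust Design and Noise}\label{sec:problem}

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line. Norms are Euclidean or spectral unless indicated otherwise.

\subsection{Statement of the Problem}
Given random responses $s_0,\dots,s_m$, we consider
\begin{equation}\label{eq:prob}
\min_{x\in\Omega}\ f(x):=\mu(x)+\frac1m\sum_{j=1}^m\sigma_j(x),\qquad
\mu(x):=\E[s_0(x,\xi)],\quad \sigma_j(x):=\sqrt{\mathbb V[s_j(x,\xi)]}.
\end{equation}
Problem \eqref{eq:rd} is the case $m=1$, $s_0=s$, $s_1=\lambda s$. An average of $m$ objectives of type \eqref{eq:rd} also has this form.

\begin{assumption}\label{as:1}
The set $\Omega\subseteq\R^n$ is closed and convex, $x_0\in\Omega$, and $f(x_0)-\inf_\Omega f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:2}
Each $s_j(\cdot,\xi)$ is differentiable. On $\Omega$, its gradient has norm at most $G$ and is $L$-Lipschitz continuous.
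\end{assumption}
\begin{assumption}\label{as:3}
For $j\ge1$, $x\in\Omega$ and all $\xi,\xi'$, we have $|s_j(x,\xi)-s_j(x,\xi')|\le B$.
\end{assumption}

An \emph{evaluation} at $(x,\xi)$ returns the values and gradients of all the responses. Our methods know $G,L,B,\Delta$, evaluate only at feasible points, and receive an independent $\xi$ each time.

For independent samples $\xi,\xi'$, define
\[
Z_j(x):=\frac{s_j(x,\xi)-s_j(x,\xi')}{\sqrt2},\qquad Y_j(x):=\nabla Z_j(x).
\]
Then $\E Z_j^2=\sigma_j^2$, $|Z_j|\le B$ and $\|Y_j\|\le2G$. One such \emph{pair} costs two evaluations.

\subsection{Measuring Stationarity}
At a given $x\in\Omega$, introduce the convex functions
\[
\ell_j(d):=\big(\E(Z_j+Y_j^Td)^2\big)^{1/2},\qquad
F(d):=\nabla\mu(x)^Td+\frac1m\sum_{j=1}^m\big(\ell_j(d)-\sigma_j(x)\big).
\]
Thus $\ell_j(d)$ is the standard deviation of the linearized response. Since standard deviation is a seminorm, Taylor's theorem gives, for $x+d\in\Omega$,
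\begin{equation}\label{eq:lin}
|\mu(x+d)-\mu(x)-\nabla\mu(x)^Td|\le\tfrac L2\|d\|^2,\qquad
|\sigma_j(x+d)-\ell_j(d)|\le\tfrac L2\|d\|^2 .
\end{equation}
In particular, $f(x+d)\ge f(x)+v^Td-L\|d\|^2$ for $v\in\partial F(0)$. Hence $f+L\|\cdot\|^2$ has a supporting affine function at every point of $\Omega$ and is convex there.

Let $\hat x$ be the unique minimizer of $f(y)+2L\|y-x\|^2$ over $y\in\Omega$. We call $x$ \emph{$\eps$-stationary} if
\begin{equation}\label{eq:stat}
4L\|x-\hat x\|\le\eps .
\end{equation}
This is the usual Moreau envelope criterion \cite{DD}, the nonsmooth counterpart of the projected gradient step used in \cite{LSN}. It places $x$ within $\eps/(4L)$ of a point at which the constrained objective has a subgradient of norm at most $\eps$.

For the upper bounds we assume $0<\eps\le\min\{G,\sqrt{L\Delta},\sqrt{LB}\}$ and set
\[
r:=\frac{\eps}{64L},\qquad \gamma:=Lr,\qquad \kappa:=Lr^2,\qquad
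\mathcal D(x):=\{d:\ x+d\in\Omega,\ \|d\|\le r\}.
\]

\begin{lemma}\label{lem:descent}
If $x$ is not $\eps$-stationary, then $F(d)\le-31\kappa$ for some $d\in\mathcal D(x)$.
\end{lemma}
\begin{proof}
Let $\rho=\|\hat x-x\|>16r$. The function minimized by $\hat x$ is $2L$-strongly convex, so $f(x)\ge f(\hat x)+3L\rho^2$. The convex function $f+L\|\cdot-x\|^2$ therefore decreases by at least $2L\rho^2$ from $x$ to $\hat x$. For $d=(r/\rho)(\hat x-x)$ we obtain $f(x+d)\le f(x)-2L\rho r\le f(x)-32\kappa$. Now apply \eqref{eq:lin}.
\end{proof}

\subsection{Noise Level Estimation}
We use the following form of Freedman's inequality.

\begin{lemma}[\cite{Fre}]\label{lem:freedman}
Consider $N$ martingale differences with absolute values at most $b$ and conditional variances at most $v$. With probability at least $1-\delta$, all their partial sums have absolute value at most $C(\sqrt{Nv\iota}+b\iota)$, where $\iota=\log(2/\delta)$.
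\end{lemma}

For real $V$ and $\sigma\ge0$, separating the cases $\sigma\ge\kappa$ and $\sigma<\kappa$ shows that
\begin{equation}\label{eq:sqrt}
|V-\sigma^2|\le\kappa\max\{\sigma,\kappa\}\quad\Longrightarrow\quad\big|\sqrt{\max\{V,0\}}-\sigma\big|\le\kappa .
\end{equation}
Let $\hat\sigma_j(x)^2$ be the average of $Z_j^2$ over $\lceil C(B/\kappa)^2\log(2/\delta)\rceil$ pairs. Since $\E Z_j^4\le B^2\sigma_j^2$, Lemma~\ref{lem:freedman} and \eqref{eq:sqrt} give
\begin{equation}\label{eq:audit}
|\hat\sigma_j(x)-\sigma_j(x)|\le\kappa\quad\text{with probability at least }1-\delta .
\end{equation}
We call this an \emph{accurate measurement}. It costs $\tilde O(L^2B^2\eps^{-4})$ evaluations.

\section{A Self-Calibrated Method}\label{sec:method}

\subsection{The Model}
Fix $x$ and temporarily omit the index $j$. We have
\[
\ell(d)^2=\sigma^2+2a^Td+d^T\Gamma d,\qquad a:=\E[ZY],\quad\Gamma:=\E[YY^T].
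\]
As we will show, $\tilde O(\eps^{-2})$ samples determine $a$ and $\Gamma$ well enough to compute a step. Only $\sigma$ is expensive, and we replace it by a parameter $\eta>0$.

Draw $N$ pairs at $x$. Let $\tilde g$ be the average of $\nabla s_0$ and $\tilde\Gamma$ the average of $YY^T$. Let $\tilde a$ be the average of $\bar ZY$, where $\bar Z$ is the projection of $Z$ onto $[-16G\eta/\gamma,\,16G\eta/\gamma]$. Put
\[
Q(d):=\eta^2+2a^Td+d^T\Gamma d,\qquad \tilde Q(d):=\eta^2+2\tilde a^Td+d^T\tilde\Gamma d .
\]
The square root would magnify errors when $Q(d)$ is much smaller than $\eta^2$. We therefore use
\[
H_\eta(q):=\min_{\nu\ge\eta/2}\Big(\frac q{2\nu}+\frac\nu2\Big)=
\begin{cases}\sqrt q,& q\ge\eta^2/4,\\ q/\eta+\eta/4,& q<\eta^2/4.\end{cases}
\]
This function is increasing and $(1/\eta)$-Lipschitz, and
\begin{equation}\label{eq:H}
\sqrt q\le H_\eta(q)\le\max\{\sqrt q,\eta/2\}\qquad(q\ge0).
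\end{equation}
Restoring the index, our model of the change in $f$ is
\begin{equation}\label{eq:model}
\tilde F(d):=\tilde g^Td+\frac1m\sum_{j=1}^m\big(H_{\eta_j}(\tilde Q_j(d))-\eta_j\big).
\end{equation}
A \emph{trial step} is a $d\in\mathcal D(x)$ that minimizes $\tilde F$ to within $2\kappa$. It is \emph{accepted} if $\tilde F(d)\le-7\kappa$, and \emph{rejected} otherwise.

Computing a trial step requires no further evaluations. When $m=1$, it amounts to a one-dimensional search over $\nu$, for which a grid of spacing $\kappa$ suffices. For each $\nu$, one minimizes a convex quadratic over $\mathcal D(x)$.

\subsection{Calibration and Bisection}
For $m=1$ we write $\sigma=\sigma_1$, and $\eta_k$ denotes the parameter at iteration $k$.

\begin{algorithm}[Self-calibrated method]\label{alg}
Set $K=\lceil\Delta/\kappa\rceil+3$ and $k=0$. Make an accurate measurement at $x_0$ and set $\eta_0=\hat\sigma(x_0)+2\kappa$.
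\begin{enumerate}
\item While $k<K$ and $\eta_k\ge2\kappa$, build the model at $(x_k,\eta_k)$ from $N$ fresh pairs, compute a trial step $d_k$, set
\[
(x_{k+1},\eta_{k+1})=\begin{cases}
\big(x_k+d_k,\ H_{\eta_k}(\tilde Q(d_k))+4\kappa\big)&\text{if $d_k$ is accepted},\\
(x_k,\ \eta_k-\kappa)&\text{if $d_k$ is rejected},\end{cases}
\]
and increase $k$ by one.
\item Set $k_-=0$ and $k_+=k$. While $k_+-k_->1$, let $i=\lfloor(k_-+k_+)/2\rfloor$ and make an accurate measurement at $x_i$. If $\eta_i-\hat\sigma(x_i)\ge\kappa$, set $k_-=i$. Otherwise set $k_+=i$.
\item Return $x_{k_-}$.
\end{enumerate}
\end{algorithm}

During step 1, the parameter $\eta_k$ may be far from $\sigma(x_k)$, and $f$ may increase. However, if $\eta_k$ is an upper bound on $\sigma(x_k)$, an accepted step produces a new upper bound with a margin. The margin can be lost only at a rejected step, and then $\eta_k$ is nearly exact. A rejection with a nearly exact parameter certifies stationarity. Step 2 searches for such an iteration.

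\section{Convergence Analysis}\label{sec:conv}

We first bound the error in the model, and then show what a rejection implies. Both lemmas hold for every $m$. The first is proved in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:model}
Let $\eta_j\ge2\kappa$ for all $j$ and $N\ge C(G/\eps)^2\log(2mG/(\eps\delta))$. With probability at least $1-\delta$, we have $\|\tilde g-\nabla\mu(x)\|\le\gamma$ and, for every $j$ such that $\eta_j\ge\sigma_j(x)$,
\begin{equation}\label{eq:acc}
|H_{\eta_j}(\tilde Q_j(d))-H_{\eta_j}(Q_j(d))|\le\kappa\qquad\text{for all }\|d\|\le r .
\end{equation}
\end{lemma}

Call the model \emph{accurate} if these conclusions hold. When $\eta_j\ge\sigma_j(x)$ we have $Q_j\ge\ell_j^2$. For an accurate model, \eqref{eq:lin} and \eqref{eq:H} then yield, for $d\in\mathcal D(x)$,
\begin{align}
\mu(x+d)&\le\mu(x)+\tilde g^Td+\tfrac32\kappa,\label{eq:upmu}\\
\sigma_j(x+d)&\le H_{\eta_j}(\tilde Q_j(d))+\tfrac32\kappa\qquad\text{if }\eta_j\ge\sigma_j(x).\label{eq:upsig}
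\end{align}
Inequality \eqref{eq:upmu} holds whether or not $\eta_j\ge\sigma_j(x)$.

\begin{lemma}\label{lem:reject}
Suppose that the model is accurate and $0\le\eta_j-\sigma_j(x)\le3\kappa$ for all $j$. If the trial step is rejected, then $x$ is $\eps$-stationary.
\end{lemma}
\begin{proof}
Suppose that $x$ is not $\eps$-stationary, and take $d$ from Lemma~\ref{lem:descent}. Fix $j$, omit it, and let $e=\eta-\sigma$. Then $0\le Q-\ell^2=\eta^2-\sigma^2\le2\eta e$. The Lipschitz property of $H_\eta$ and \eqref{eq:H} give
\[
H_\eta(Q(d/2))\le\max\{\ell(d/2),\eta/2\}+2e\le\tfrac12(\eta+\ell(d))+2e,
\]
where the second inequality uses the convexity of $\ell$ and $\ell(0)=\sigma\le\eta$. Hence
\[
H_\eta(Q(d/2))-\eta\le\tfrac12(\ell(d)-\sigma)+\tfrac32e .
\]
Averaging over $j$ and using accuracy,
\[
\tilde F(d/2)\le\tfrac12F(d)+\tfrac92\kappa+2\kappa\le-9\kappa .
\]
Since $d/2\in\mathcal D(x)$, every trial step is accepted.
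\end{proof}

Our main result follows.

\begin{theorem}\label{thm:one}
Let $m=1$ and let Assumptions~\ref{as:1}--\ref{as:3} hold. Choose the sample sizes in Algorithm~\ref{alg} so that each model and each measurement fails with probability at most $\delta/(2K+1)$. With probability at least $1-\delta$, the algorithm returns an $\eps$-stationary point. It makes at most $1+\lceil\log_2K\rceil$ accurate measurements, and its total number of evaluations is
\[
\tilde O\!\left(\frac{L\Delta G^2+L^2B^2}{\eps^4}\right),
\]
independently of $n$.
\end{theorem}
\begin{proof}
Every model and measurement uses fresh samples, so Lemma~\ref{lem:model} and \eqref{eq:audit} apply conditionally on the past. With probability at least $1-\delta$ none of them fails. We work on this event and set
\[
e_k:=\eta_k-\sigma(x_k),\qquad \Phi_k:=\mu(x_k)+\eta_k=f(x_k)+e_k .
\]
Initially $\kappa\le e_0\le3\kappa$.

We first show that $\Phi_{k+1}\le\Phi_k-\kappa$, whatever the sign of $e_k$. A rejected step gives equality. For an accepted step, \eqref{eq:upmu} gives
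\[
\Phi_{k+1}-\Phi_k\le\tilde F(d_k)+\tfrac32\kappa+4\kappa\le-\tfrac32\kappa .
\]

Let $\bar k\ge1$ be the value of $k$ at the end of step 1. If $\eta_{\bar k}<2\kappa$, then $e_{\bar k}<2\kappa$. Otherwise $\bar k=K$, and
\[
e_K=\Phi_K-f(x_K)\le f(x_0)+3\kappa-K\kappa-\inf_\Omega f\le0 .
\]
Thus step 2 begins with
\[
e_{k_-}\ge0,\qquad e_{k_+}<2\kappa .
\]
By \eqref{eq:audit}, each bisection step preserves these two inequalities; no monotonicity of $e_k$ is needed. The returned index $k$ therefore satisfies $e_k\ge0$ and $e_{k+1}<2\kappa$.

\textbf{Case 1}: $d_k$ was accepted. Since $e_k\ge0$, inequality \eqref{eq:upsig} applies and gives $e_{k+1}\ge4\kappa-\frac32\kappa>2\kappa$. This case cannot occur.

\textbf{Case 2}: $d_k$ was rejected. Then $0\le e_k=e_{k+1}+\kappa<3\kappa$, and $x_k$ is $\eps$-stationary by Lemma~\ref{lem:reject}.

Finally, there are at most $K=O(L\Delta/\eps^2)$ models, each costing $\tilde O(G^2/\eps^2)$ evaluations. The measurements together cost $\tilde O(L^2B^2/\eps^4)$.
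\end{proof}

\section{Several Standard Deviations}\label{sec:many}

When $m>1$, the errors $\eta_j-\sigma_j$ need not be small at the same iteration, so we keep all of them small throughout. A single recursive estimate of the variance does not suffice, because errors made while the variance is large persist after it becomes small. We instead split the variance according to the size of $Z$ and refresh each part at its own frequency.

\begin{lemma}\label{lem:track}
Let $x_0,\dots,x_K\in\Omega$ be chosen adaptively, with $\|x_{k+1}-x_k\|\le r$. Using fresh samples, one can compute estimates $\hat\sigma_j(x_k)\ge0$ as the points arrive so that, with probability at least $1-\delta$, all errors are at most $\kappa$. The number of evaluations is
\[
\tilde O\!\left(\frac{KG^2}{\eps^2}+\frac{KGLB}{\eps^3}+\frac{L^2B^2}{\eps^4}\right).
\]
\end{lemma}
\begin{proof}
The same evaluations serve every $j$, and we omit this index. Let $b_i=2^i\cdot16Gr$, and let $I\ge0$ be the first index with $b_I\ge B$. Fix a smooth function $\psi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
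\[
\varphi_0(z)=z^2\psi(z/b_0),\qquad
\varphi_i(z)=z^2\big(\psi(z/b_i)-\psi(z/b_{i-1})\big)\quad(1\le i\le I),
\]
and $V_i(x)=\E\varphi_i(Z(x))$. Then $\sigma^2=\sum_iV_i$, $|\varphi_i|\le4b_i^2$ and $|\varphi_i'|\le Cb_i$. For $i\ge1$, both $\varphi_i$ and $\varphi_i'$ vanish when $|z|<b_i/2$.

Set $\iota=\log(2m(K+1)(I+1)/\delta)$, $n_0=\lceil C(I+1)^2\iota\, b_0^2/\kappa^2\rceil$ and $n_i=4^in_0$. When $k$ is a multiple of $2^i$, estimate $V_i(x_k)$ by averaging $\varphi_i(Z(x_k))$ over $n_i$ pairs. This begins an \emph{epoch} of level $i$. At any other $k$, add to the previous estimate the average of $2^{-i}n_i$ independent copies of
\[
\varphi_i'(Z(y))\,Y(y)^T(x_k-x_{k-1}),\qquad y\text{ uniform on }[x_{k-1},x_k].
\]
Each copy has conditional mean $V_i(x_k)-V_i(x_{k-1})$ and absolute value at most $C2^{-i}b_i^2$.

Consider an epoch of level $i\ge1$ that starts at $\bar x$, and condition on the past. Put $p=\Pr(|Z(\bar x)|\ge b_i/4)$. For any fixed pair, $Z$ changes by at most $2G\cdot2^ir=b_i/8$ along the path of the epoch. Every point $y$ on that path therefore satisfies
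\begin{equation}\label{eq:epoch}
\Pr(|Z(y)|\ge b_i/2)\le p,\qquad \sigma(y)^2\ge p\,b_i^2/64 .
\end{equation}
The estimation error is a partial sum of at most $2n_i$ martingale differences. Each is bounded by $Cb_i^2/n_i$ and, by \eqref{eq:epoch}, has conditional variance at most $Cp\,b_i^4/n_i^2$. Lemma~\ref{lem:freedman} shows that, except with probability $2e^{-\iota}$, the error at every $x_k$ in the epoch is at most
\[
C\Big(b_i^2\sqrt{\frac{p\iota}{n_i}}+\frac{b_i^2\iota}{n_i}\Big)
\le C\Big(\sigma(x_k)\,b_0\sqrt{\frac{\iota}{n_0}}+\frac{b_0^2\iota}{n_0}\Big)
\le\frac{\kappa\max\{\sigma(x_k),\kappa\}}{I+1}.
\]
Level $0$ is refreshed at every point. It satisfies the same final bound because $\E\varphi_0(Z)^2\le4b_0^2\sigma^2$.

Take a union bound over responses, levels and epochs, add the estimates of the $V_i$, and apply \eqref{eq:sqrt}. The number of pairs is at most
\[
\sum_{i=0}^I2n_i(K2^{-i}+1)\le Cn_0(K2^I+4^I).
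\]
The stated cost follows from $n_0=\tilde O(G^2/\eps^2)$ and $2^I=O(1+LB/(G\eps))$.
\end{proof}

\begin{theorem}\label{thm:many}
Under Assumptions~\ref{as:1}--\ref{as:3}, an $\eps$-stationary point of \eqref{eq:prob} can be found with probability at least $1-\delta$ using
\[
\tilde O\!\left(\frac{L\Delta G^2+L^2B^2}{\eps^4}+\frac{L^2\Delta GB}{\eps^5}\right)
\]
evaluations with fresh samples. The bound is independent of $n$ and logarithmic in $m$.
\end{theorem}
\begin{proof}
At $x_k$, set $\eta_j=\hat\sigma_j(x_k)+2\kappa$ using Lemma~\ref{lem:track}, and compute a trial step. Take the step if it is accepted, and otherwise return $x_k$. Allow at most $K=\lceil\Delta/\kappa\rceil+3$ iterations.

Allot failure probability $\delta/2$ to Lemma~\ref{lem:track} and $\delta/(2K)$ to each model. If nothing fails, then $\kappa\le\eta_j-\sigma_j(x_k)\le3\kappa$ throughout. By \eqref{eq:upmu} and \eqref{eq:upsig}, an accepted step satisfies
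\[
f(x_k+d_k)-f(x_k)\le\tilde F(d_k)+3\kappa+3\kappa\le-\kappa .
\]
A rejection must therefore occur within $K$ iterations, and Lemma~\ref{lem:reject} applies. Lemmas~\ref{lem:model} and \ref{lem:track} give the cost.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section a method may be randomized, may know the distribution of $\xi$, and may choose both $x$ and $\xi$ at each evaluation. This covers sample reuse, importance sampling and quadrature. We take $G=L=B=\Delta=1$ and $x_0=0$. A method \emph{solves} a class of problems if, on each of them, it returns an $\eps$-stationary point with probability at least $2/3$.

In our examples $s_0$ is deterministic and $\E s_j=0$ for $j\ge1$. Hence $f$ is also the average of the objectives \eqref{eq:rd} for the responses $s_0+s_j/\lambda$, and the bounds apply to that formulation for every fixed $\lambda>0$.

\subsection{One Standard Deviation}

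\begin{theorem}\label{thm:lowone}
Let $\eps\le1/10$. A method that solves the problems with $m=n=1$ and $\Omega=[0,1]$ needs a budget of at least $\frac13\lfloor\eps^{-4}/2500\rfloor$ evaluations.
\end{theorem}
\begin{proof}
Let $\theta=5\eps$ and $J=\lfloor1/(4\theta^4)\rfloor$. Let $\xi=(\varsigma,i)$ be uniform on $\{\pm1\}\times\{1,\dots,J\}$, and put $s_0=x^2/2-\theta x$. In problem A, $s_1=\varsigma\theta x$. Problem B is the same, except that $s_1=\varsigma/2$ when $i$ equals a hidden index $i^*$. Both satisfy the assumptions.

If $x$ is $\eps$-stationary, then $|x-\hat x|\le\eps/4$. Moreover, $f'(\hat x)\le\eps$ unless $\hat x=0$, and $f'(\hat x)\ge-\eps$ unless $\hat x=1$. In problem A we have $f=x^2/2$, so $x\le5\eps/4$. In problem B,
\[
\sigma(x)^2=(1-1/J)\theta^2x^2+1/(4J)\ge\theta^4,
\]
so $f'(x)\le2x-\theta$. This gives $\hat x\ge2\eps$ and $x\ge7\eps/4$. No output is correct for both problems.

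Choose $i^*$ uniformly. A run on A with $N$ evaluations uses $i^*$ with probability at most $N/J$, and otherwise coincides with the run on B. The two success probabilities thus sum to at most $1+N/J$, which forces $N\ge J/3$.
\end{proof}

\subsection{Many Standard Deviations}
We construct a problem with $T$ hidden keys, all of which can be read from any approximately stationary point. One variable, $w$, selects which key influences the standard deviations. That key is exposed by only one scenario in $T^4$. When $m$ is large, there are too many possible keys for guessing to help.

\paragraph{Scalar functions.}
Let $\omega(v)=v^2/2$ for $|v|\le1$ and $\omega(v)=|v|-1/2$ otherwise. For $b\in[1,2]$, define
\[
\alpha(v)=2+\sin v,\qquad\beta_b(v)=\sqrt{\alpha(v)^2+b},\qquad q_b=3\omega+\beta_b .
\]
We have $|\beta_b'|\le1$ and $|\beta_b''|\le2$. Thus $1\le q_b''\le5$ on $(-1,1)$, and $\operatorname{sign}(v)q_b'(v)\ge2$ elsewhere. Consequently $q_b'$ has a unique zero $v^*(b)$, with $|v^*(b)|\le1/3$, and
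\begin{equation}\label{eq:mono}
u\,q_b'(v^*(b)+u)\ge\min\{u^2,|u|\}\qquad(u\in\R).
\end{equation}
For $|v|\le1/3$ we have $\partial_bq_b'=-\alpha\cos v/(2\beta_b^3)\le-1/100$. Implicit differentiation gives $dv^*/db\ge1/500$.

\paragraph{Keys.}
Let $T\ge2$ be an integer, $R=\lceil T^{5/m}\rceil$ and $M=1000R$. A \emph{key} is a vector $b\in\{1+1/R,1+2/R,\dots,2\}^m$, so there are at least $T^5$ keys. Apply $v^*$ componentwise and put $p^*(b)=(1,v^*(b))$. For $p=(\zeta,v)\in\R\times\R^m$, define the concave function
\[
z_b(p)=\zeta-\sqrt{(1+\zeta^2)/16+M^2\|v-\zeta v^*(b)\|^2}.
\]
The square root is the norm of an affine map whose linear part has norm at most $2M\sqrt m$. Hence
\begin{equation}\label{eq:zbounds}
\|\nabla z_b\|\le3M\sqrt m,\qquad\|\nabla^2z_b\|\le\frac{16M^2m}{\sqrt{1+\zeta^2}} .
\end{equation}
Direct computation also gives
\begin{equation}\label{eq:zdir}
\nabla z_b(p)^Tp^*(b)\ge3/4,\qquad z_b(p^*(b))=1-\sqrt2/4>5/8 .
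\end{equation}
If $z_b(p)>0$, then $\zeta>0$ and $\|v/\zeta-v^*(b)\|<1/M$. The vectors $v^*(b)$ of distinct keys are at least $2/M$ apart. Therefore
\begin{equation}\label{eq:unique}
\text{for each $p$, at most one key $b$ has $z_b(p)>0$.}
\end{equation}

\paragraph{The responses.}
Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set
\[
\chi(u)=S(2-|u|),\qquad\Psi(z)=\int_0^zS(2u)\,S(2T+1-u)\,du .
\]
Thus $\Psi$ is nondecreasing, vanishes for $z\le0$, has slope $1$ on $[1/2,2T]$, and is at most $2T+1$.

Choose keys $b_1,\dots,b_T$ and indices $i_1,\dots,i_T\in\{1,\dots,T^4\}$. The variable is $x=(w,y_1,\dots,y_T)\in\Omega=\R^{1+T(m+1)}$. Write
\begin{gather*}
p_t=(\zeta_t,v_t)=Ty_t,\qquad z_t=z_{b_t}(p_t),\qquad P_t=\prod_{l\le t}S(z_l/T-1),\\
c_t(w)=\omega(w-4t-4)-\omega(w-4t)-4\in[-8,0].
\end{gather*}
Let $\xi=(\varsigma,i)$ be uniform on $\{\pm1\}\times\{1,\dots,T^4\}$, and define
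\begin{align}
s_0&=\frac1T\Big[\omega(w-4)+\sum_tP_t\,c_t(w)\Big]
+\frac1{T^2}\sum_t\Big[\omega(\zeta_t-1)+3\sum_j\omega(v_{tj})-4m\Psi(z_t)\Big],\label{eq:s0}\\
s_j&=m\varsigma\sum_t\chi(w-4t)\cdot
\begin{cases}\alpha(v_{tj})/\sqrt{T^4-1},&i\ne i_t,\\ \sqrt{b_{tj}},&i=i_t.\end{cases}\label{eq:sj}
\end{align}
The \emph{windows} $|w-4t|<2$ are disjoint, so at most one term in \eqref{eq:sj} is nonzero. It follows that
\begin{equation}\label{eq:fhard}
f=s_0+\frac1{T^2}\sum_t\chi(w-4t)\sum_j\beta_{b_{tj}}(v_{tj}),
\end{equation}
which is continuously differentiable. The next lemma is proved in Appendix~\ref{app:bounds}.

\begin{lemma}\label{lem:bounds}
These responses satisfy Assumptions~\ref{as:1}--\ref{as:3} with $G=L=B=\Delta=\Lambda$, where $\Lambda:=Cm^2R^2$.
\end{lemma}

\begin{lemma}\label{lem:grad}
Let $T\ge Cm$. If $z_t\le2T$ for some $t$, then $\|\nabla f(x)\|\ge c/(TR\sqrt m)$.
\end{lemma}
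\begin{proof}
When the $z_t$ are regarded as separate variables, \eqref{eq:s0} is nonincreasing in each of them. We distinguish three cases.

\textbf{Case 1}: some $z_t$ lies in $[1/2,2T]$. Move $y_t$ in the direction $p^*(b_t)$. By \eqref{eq:zdir}, the term containing $\Psi$ has derivative at most $-3m/T$, and the terms containing the $P_l$ do not increase. The remaining terms of \eqref{eq:fhard} have derivative at most $(1+4m/3)/T$. The total is at most $-2m/(3T)$. Since $\|p^*(b_t)\|\le\sqrt{1+m/9}$, we obtain $\|\nabla f\|\ge1/(2T)$.

In the other two cases no $z_l$ lies in $[1/2,2T]$. Let $t$ be the first index with $z_t<1/2$. Then $P_l=1$ for $l<t$ and $P_l=0$ for $l\ge t$. The first bracket in \eqref{eq:s0} telescopes to $\omega(w-4t)-4(t-1)$.

\textbf{Case 2}: $|w-4t|\ge1$. Then $|\partial_wf|\ge1/T-Cm/T^2\ge1/(2T)$.

\textbf{Case 3}: $|w-4t|<1$, so that $\chi(w-4t)=1$. Put $u=p_t-p^*(b_t)$. By \eqref{eq:zbounds} and \eqref{eq:zdir}, $\|u\|\ge1/(24M\sqrt m)$. Concavity gives
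\[
\nabla z_{b_t}(p_t)^Tu\le z_t-z_{b_t}(p^*(b_t))<0 .
\]
When $y_t$ moves in the direction $u$, the terms involving $z_t$ therefore have nonnegative derivative. The other terms involving $y_t$ are $T^{-2}[\omega(\zeta_t-1)+\sum_jq_{b_{tj}}(v_{tj})]$. By \eqref{eq:mono}, their derivative is at least
\[
\frac1T\sum_{l=0}^m\min\{u_l^2,|u_l|\}\ge\frac1T\min\{\|u\|^2,\|u\|\}.
\]
Hence $\|\nabla f\|\ge T^{-1}\min\{\|u\|,1\}\ge c/(TR\sqrt m)$.
\end{proof}

\begin{theorem}\label{thm:lowmany}
Consider methods that solve the unconstrained problems \eqref{eq:prob} with $m$ standard deviations in every dimension.
\begin{enumerate}
\item[(a)] For each fixed $m$, there is $c_m>0$ such that a budget of $c_m\eps^{-5m/(m+15)}$ evaluations is necessary for all sufficiently small $\eps$.
\item[(b)] For all sufficiently small $\eps$ and every $m\ge\log(1/\eps)$, a budget of $c\,\eps^{-5}/\log^{13}(1/\eps)$ evaluations is necessary.
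\end{enumerate}
\end{theorem}
\begin{proof}
Divide the responses \eqref{eq:s0}--\eqref{eq:sj} by $\Lambda$, and take
\[
T=\Big\lfloor\big(c_0/(\eps m^{5/2})\big)^{m/(m+15)}\Big\rfloor
\]
for a small absolute constant $c_0$. If $m$ is fixed or $m=\lceil\log(1/\eps)\rceil$, then $T\ge Cm$ for small $\eps$. Since $R\le2T^{5/m}$, we have $\eps TR^3m^{5/2}\le8c_0$. Thus $\Lambda\eps$ is smaller than the bound in Lemma~\ref{lem:grad}.

Let $x$ be $\eps$-stationary for the scaled problem. Then $\|\nabla f(\hat x)\|\le\Lambda\eps$, so $z_t(\hat x)>2T$ for every $t$. As a function of $x$, each $z_t$ is $3MT\sqrt m$-Lipschitz, and $\|x-\hat x\|\le\eps/4$. For small $c_0$, it follows that
\begin{equation}\label{eq:allkeys}
z_t(x)>0\qquad\text{for all }t .
\end{equation}

Now choose all keys and indices independently and uniformly. Consider a method with budget $N\le T^5/100-1$, and let $N_t$ count its evaluations in window $t$. Since $\sum_tN_t\le N$, some $t$ has $\E N_t\le T^4/100$. For this $t$, Markov's inequality gives $\Pr(N_t>T^4/10)\le1/10$.

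Condition on the internal randomness of the method and on $(b_l,i_l)$ for $l\ne t$. Define a \emph{reference run} by replacing $z_t$ with $-1$ in \eqref{eq:s0} and always using the first alternative for the $t$-th term of \eqref{eq:sj}. This run does not depend on $(b_t,i_t)$. The true and reference problems return the same values and gradients, unless the evaluation has $z_t>0$, or lies in window $t$ and uses the index $i_t$.

By \eqref{eq:unique}, the probability that $z_t>0$ at some evaluation point or at the output of the reference run is at most $(N+1)/T^5\le1/100$. The probability that one of its first $\lfloor T^4/10\rfloor$ evaluations in window $t$ uses $i_t$ is at most $1/10$. If neither event occurs and $N_t\le T^4/10$, the two runs coincide by induction, and the output violates \eqref{eq:allkeys}. The success probability is thus at most $0.21$ on average, and hence on some instance. Every method that solves the class must have $N>T^5/100-1$, which proves (a).

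For $m_0=\lceil\log(1/\eps)\rceil$ we have $\eps^{15/(m_0+15)}\ge e^{-15}$, so $T\ge c\,\eps^{-1}m_0^{-5/2}$. This proves (b) for $m=m_0$. For larger $m$, repeat each of the $m_0$ responses $k=\lfloor m/m_0\rfloor$ times, multiply the copies by $m/(km_0)\le2$, and set the remaining responses to zero. This preserves $f$ and at most doubles $\Lambda$.
\end{proof}

\begin{remark}\label{rem:comp}
The function \eqref{eq:fhard} is also a Lipschitz convex function of a finite-dimensional expectation. Indeed, $f=s_0+\frac1m\sum_j\|\E U_j\|$, where
\[
U_j=m\sum_t\chi(w-4t)\Big(T^{-2}\alpha(v_{tj}),\ T^2\sqrt{b_{tj}}\,\mathbf 1\{i=i_t\}\Big)\in\R^2 .
\]
At every point, $U_j$ and its first two derivatives have mean square $O(m^2)$. The reference run argument is unchanged. With $m=\lceil\log(1/\eps)\rceil$, it gives a lower bound of $\tilde\Omega(\eps^{-5})$ for convex composite problems under bounded variance and mean-square smoothness. This matches the order obtained in \cite{TPN,ZX}, whose prox-linear stationarity measure is equivalent to \eqref{eq:stat} up to constants \cite{DP}.
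\end{remark}

\section{Final Remarks}\label{sec:final}

For the robust design objective \eqref{eq:rd}, an entire optimization has the same order of cost in $\eps$, up to logarithms, as one accurate measurement of the standard deviation. With many standard deviations, the cost rises by a factor $1/\eps$. In neither case does sample consistency improve the worst-case exponent, although it does when only the mean is minimized.

Some questions remain. The exact exponent for a fixed $m\ge2$ is not determined here; Theorem~\ref{thm:lowmany} shows that it exceeds $4$ when $m>60$ and tends to $5$. We do not know whether the logarithmic factors can be removed. Our methods also require the constants in Assumptions~\ref{as:1}--\ref{as:3}, use conservative margins, and have not been tested numerically.

\appendix
\section{Supplementary Proofs}

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}
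We use the intrinsic dimension form of the matrix Bernstein inequality. The version below follows from \cite[Theorem 7.3.1]{Tro} after adding a rank-one matrix of norm $v$ to the variance bound.

\begin{lemma}\label{lem:tropp}
Let $X$ be a random matrix with $\|X\|\le b$, $\|\E XX^T\|\le v$, $\|\E X^TX\|\le v$ and $\E\|X\|_F^2\le kv$, where $k\ge1$. With probability at least $1-\delta$, the average of $N$ independent copies of $X$ is within $C(\sqrt{v\iota/N}+b\iota/N)$ of $\E X$, where $\iota=\log(2k/\delta)$.
\end{lemma}

Recall that $\gamma=\eps/64$. We apply this lemma $O(m\log(G/\gamma))$ times, and the stated value of $N$ covers the union bound. Taking $X=\nabla s_0$, $b=G$, $v=G^2$ and $k=1$ gives $\|\tilde g-\nabla\mu\|\le\gamma$.

Fix $j$ with $\eta_j\ge\sigma_j$ and omit the index. The inequality $(|Z|-t)_+\le Z^2/(4t)$, with $t=16G\eta/\gamma$, gives $\|\E[\bar ZY]-a\|\le\gamma\eta/32$. Apply Lemma~\ref{lem:tropp} to $\bar ZY$ with $b=32G^2\eta/\gamma$, $v=4G^2\eta^2$ and $k=1$. The sampling error is also at most $\gamma\eta/32$, so
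\begin{equation}\label{eq:aerr}
\|\tilde a-a\|\le\gamma\eta/16 .
\end{equation}

Next let $\tau$ range over the numbers $\gamma,2\gamma,4\gamma,\dots$ that do not exceed $4G$. Put $W=(\Gamma+\tau^2I)^{-1/2}Y$. Then $\|W\|^2\le4G^2/\tau^2$ and $\E WW^T\preceq I$. Apply Lemma~\ref{lem:tropp} to $WW^T$ with $b=v=4G^2/\tau^2$ and $k=4G^2/\gamma^2$. Since $\tau\ge\gamma$, the sampling error is at most $\gamma/(16\tau)$. Therefore
\begin{equation}\label{eq:gerr}
|d^T(\tilde\Gamma-\Gamma)d|\le\frac{\gamma}{16\tau}\big(d^T\Gamma d+\tau^2r^2\big)\qquad(\|d\|\le r).
\end{equation}

Given $\|d\|\le r$, let $u=\max\{\sqrt{Q(d)},\eta/2\}\ge\kappa$ and $A=\sqrt{d^T\Gamma d}$. We have $A\le2Gr$, and the triangle inequality gives $A\le\ell(d)+\sigma\le3u$. Choose the smallest admissible $\tau$ with $\tau r\ge A$. Then $\tau r\le\max\{\kappa,2A\}\le6u$. By \eqref{eq:aerr} and \eqref{eq:gerr},
\[
|\tilde Q(d)-Q(d)|\le\frac{\kappa\eta}8+\frac{\kappa\tau r}8\le\kappa u .
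\]
If $u=\eta/2$, then \eqref{eq:acc} follows from the Lipschitz property of $H_\eta$. Otherwise $H_\eta(Q)=\sqrt Q=u$. Taking $\nu=u$ in the definition of $H_\eta$ gives $H_\eta(\tilde Q)\le u+\kappa/2$. Also $\tilde Q\ge u(u-\kappa)\ge(u-\kappa)^2$, so \eqref{eq:H} gives $H_\eta(\tilde Q)\ge u-\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:bounds}}\label{app:bounds}
Only one term of \eqref{eq:sj} is active at a time, and $T^2/\sqrt{T^4-1}\le2$. Hence $s_j$ and its first two derivatives are bounded by $Cm$ for $j\ge1$.

The second part of \eqref{eq:s0} is separable in the blocks $y_t$. By \eqref{eq:zbounds} and $|\Psi'|,|\Psi''|\le C$, each block has a gradient of norm at most $Cm^2R^2/T$ and Lipschitz constant at most $Cm^2R^2$. The whole sum therefore satisfies the required bounds.

For the first part, it suffices to bound the derivatives of each $P_t$ independently of $t$, because $c_t$ is bounded and has a bounded Lipschitz derivative. Let $\Pi(u)=\prod_lS_l$, where $S_l=S(u_l)$. Since $1-S$ is nonnegative with bounded second derivative, $(S')^2\le C(1-S)$. Thus
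\[
\sum_l(\partial_l\Pi)^2\le C\sum_l(1-S_l)\prod_{k\ne l}S_k\le C,
\]
because the last sum is the probability that exactly one of several independent events fails. The same argument with two failures bounds the Frobenius norm of the off-diagonal part of $\nabla^2\Pi$. Its diagonal entries are bounded by $\sup|S''|$. Hence $\|\nabla\Pi\|,\|\nabla^2\Pi\|\le C$.

Now substitute $u_l=z_{b_l}(Ty_l)/T-1$. These functions depend on disjoint blocks and have gradients of norm at most $3M\sqrt m$. The derivative $\partial_l\Pi$ vanishes unless $u_l>0$. In that case $\zeta_l>T$, and \eqref{eq:zbounds} gives $\|\nabla^2u_l\|\le16M^2m$. The chain rule yields $\|\nabla P_t\|,\|\nabla^2P_t\|\le CM^2m$.

Finally, $f(0)\le4$, while $f\ge-8-4m(2T+1)/T\ge-8-12m$ everywhere. \qed

\end{document}
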